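# UCB1 Is Incentive-Compatible after a Horizon-Free Warm Start

Claude

*Autonomous unpublished manuscript*

## Abstract

We study incentivized exploration, in which a bandit algorithm only recommends arms and every recommendation must be Bayesian incentive-compatible (BIC). Sellke and Slivkins (2021) proved that Thompson Sampling is BIC after a warm start whose size does not depend on the time horizon $T$, and asked whether other natural algorithms can be proved BIC. For UCB1, the best known guarantee requires order $\log T$ initial samples of each arm. We remove the dependence on $T$. For Bernoulli rewards and a possibly correlated prior, unmodified UCB1 is BIC in every round after $O(g^{-2}\log\frac{1}{g\zeta})$ samples of each arm. Here $g$ is the smallest expected winning margin of an arm, and $\zeta$ measures how far the best mean stays from $1$. The dependence on $g$ is tight, including the logarithm. In contrast, UCB with a bonus tuned to the horizon needs $\Theta(\log T)$ samples whenever the prior means differ. Our proof combines the round-by-round analysis of Explore-Then-UCB by Krishna et al. (2024) with a new anti-concentration bound for the rounds in which UCB1 switches arms.

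## 1 Introduction

In the stochastic multi-armed bandit (MAB) problem, an algorithm repeatedly selects one of $k$ arms with unknown mean rewards $\mu_1,\dots,\mu_k$. In many applications each round serves a different person, who is free to ignore the selection. Consider a platform that recommends restaurants. It learns only from the meals that its users choose to eat, and each user cares only about her own meal. The platform can therefore explore only if following its advice is in the interest of every user.

Incentivized exploration formalizes this requirement (Kremer, Mansour, and Perry 2014; Mansour, Slivkins, and Syrgkanis 2020). The vector $\mu$ is drawn from a prior $\mathcal P$. Agent $t$ knows the prior, the algorithm and the round $t$, and sees only the recommended arm $I_t$. Round $t$ is *BIC* if, when all earlier agents comply,

$$\mathbb E\big[(\mu_i-\mu_j)\mathbf 1\{I_t=i\}\big]\ge 0\qquad\text{for all arms } i\ne j. \tag{1}$$

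Most BIC algorithms are designed specifically to satisfy (1). Sellke and Slivkins (2021) showed that ordinary Thompson Sampling satisfies it once each arm has a constant number of samples. They left open whether other natural algorithms are BIC given enough initial data, and noted that impossibility results also seemed difficult. Kalvit, Slivkins, and Gur (2024, Theorem 3) gave an answer for UCB over a finite horizon. Under a regularity condition on the prior, they showed that a warm start growing like $\log T$ suffices.

There is a natural reason to expect this growth. The bonus of UCB1 increases without bound, so after any finite warm start the algorithm returns to clearly inferior arms infinitely often. An agent who could predict one of these rounds would have reason to reject the recommendation. Cumulative regret bounds do not exclude this, because they average over time.

We approach the question through the work of Krishna et al. (2024) on $p$-mean regret. They regard the expected reward of each round as the utility of a separate agent. Their key observation is that, after an initial exploration phase, ordinary UCB pulls only good arms up to the horizon. Following them, we study the *per-round regret* on a fixed instance,

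$$\mathrm r_t(\mu)\triangleq\mu^*-\mathbb E_\mu[\mu_{I_t}],\qquad \mu^*\triangleq\max_i\mu_i .$$

We show that a constant warm start keeps $\mathrm r_t$ small forever, and that this implies (1).

**Table 1: Summary of results.** The parameters $g$ and $\zeta$ are defined in Section 5.

| Algorithm | Priors | Warm start per arm |
|---|---|---|
| UCB1 (Kalvit et al. 2024) | regularity condition | $O_{\mathcal P}(\log T)$ |
| UCB1 (Theorem 8a) | $g>0$, admissible $\zeta$ | $O(g^{-2}\log\frac1{g\zeta})$ |
| UCB1 (Theorem 8b) | Assumptions 1 and 2 | $O_{\mathcal P}(1)$ |
| UCB1 (Theorem 10a) | worst case, $\zeta=\frac12$ | $\Omega(g^{-2}\log\frac1g)$ |
| Horizon-tuned UCB (Theorem 11) | $g>0$, unequal prior means | $\Theta_{\mathcal P}(\log T)$ |

## 2 Our Contributions

With $n$ initial samples per arm, the argument of Krishna et al. gives $\mathrm r_t=O(\sqrt{\log t/n})$. This protects every agent until $t$ is exponential in $n$. After that point bad arms are pulled, and we prove that their timing is unpredictable. This second guarantee takes effect at a time polynomial in $n$, so together the two cover every round.

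Our results are as follows.

- The per-round regret of UCB1 tends to zero at a polynomial rate on every Bernoulli instance with $\mu^*<1$ (Theorem 6). The bound does not depend on the gaps and allows ties.
- After $n$ round-robin samples per arm, *every* later round has regret $O\big(\sqrt{\log(kn/(1-\mu^*))/n}\big)$ (Theorem 7).
- UCB1 is exactly BIC in all rounds after a horizon-free warm start (Theorem 8). This answers the question of Sellke and Slivkins for UCB1, and does so for correlated priors too.
- The size of the warm start is optimal as a function of $g$, and our nondegeneracy assumption cannot be dropped (Theorem 10).
- If $\log t$ in the bonus is replaced by $\log T$, no horizon-free warm start suffices unless all prior means are equal (Theorem 11). This is an impossibility result of the kind that Sellke and Slivkins raised.

## 3 Related Work

**Incentivized exploration.** Mansour, Slivkins, and Syrgkanis (2020) design BIC algorithms that hide exploration among exploitation, as well as one based on arm elimination. The Thompson Sampling guarantee was extended by Hu et al. (2022), Sellke (2023), and Kalvit, Slivkins, and Gur (2024). The last of these is the closest work to ours. Its framework allows more general noise and messages, while we use the Bernoulli model of Sellke and Slivkins. Its guarantees rely on the warm-start data alone, whereas ours uses the randomness of later rewards. Ramalingam, Bastani, and Roth (2026) derive approximate incentive compatibility from regret bounds when agents are uncertain about their arrival times. Our agents know their rounds exactly.

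**Welfare across rounds.** Barman et al. (2023) introduced Nash regret and analyzed uniform exploration followed by a modified confidence bound. Krishna et al. (2024) showed that the ordinary UCB index suffices when the means are not too small. Sarkar, Pandey, and Ray Chowdhury (2025) made the exploration phase adaptive. Our Lemma 2 adapts Lemma 3 of Krishna et al., which is modeled on a lemma of Barman et al. These papers do not consider incentives.

**Other related work.** Liu et al. (2024) show that optimistic algorithms can fail a pathwise last-iterate guarantee, and Boone (2023) studies the recurring bursts of suboptimal pulls made by index policies. Khamaru and Zhang (2024) prove that the pull counts of UCB are asymptotically stable. Those results concern sample paths or totals, whereas (1) concerns the distribution of a single round.

## 4 Preliminaries

There are $k\ge2$ arms with Bernoulli rewards. As usual, rewards in $[0,1]$ can be reduced to this case by randomized rounding. Each arm $i$ has a *row* of independent Bernoulli$(\mu_i)$ variables, and its $m$-th pull reveals the $m$-th entry. Let $S_{i,m}$ be the sum of the first $m$ entries, and let $\hat\mu_{i,m}=S_{i,m}/m$. Let $N_i(t)$ be the number of pulls of arm $i$ before round $t$, and let $\Delta_i=\mu^*-\mu_i$.

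Fix $\alpha\ge2$ and define

$$b_t\triangleq\sqrt{\alpha\log t},\qquad U_i(t)\triangleq\hat\mu_{i,N_i(t)}+\frac{b_t}{\sqrt{N_i(t)}},\qquad L(t)\triangleq\max_iU_i(t).$$

The choice $\alpha=2$ gives the UCB1 index of Auer, Cesa-Bianchi, and Fischer (2002). The letters $C,c$ denote positive constants that depend only on $\alpha$ and may change from line to line.

## 5 The Explore-Then-UCB Algorithm

We use the two phases of Krishna et al., but with the anytime bonus and an arbitrary first phase.

> **Algorithm 1: Explore-Then-UCB, anytime version**
>
> **Parameters:** a fixed exploration period $\tilde T$ and a sample size $n\ge1$.
>
> **Phase I** ($t\le\tilde T$): follow any rule, possibly adaptive or randomized, that pulls every arm at least $n$ times.
>
> **Phase II** ($t>\tilde T$): pull $I_t\in\arg\max_iU_i(t)$, breaking ties in a fixed order.

The basic example is the *round-robin* warm start, for which $\tilde T=kn$. We say that the algorithm is BIC if every round of Phase II satisfies (1).

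Let $\gamma_i\triangleq(\mu_i-\max_{j\ne i}\mu_j)_+$ be the winning margin of arm $i$. Our incentive guarantees use the following assumptions on the prior.

**Assumption 1.** $g\triangleq\min_i\mathbb E[\gamma_i]>0$. That is, each arm is the unique best arm with positive probability.

**Assumption 2.** $\mathbb P\{\max_i\mu_i=1\text{ and }\min_i\mu_i=0\}=0$.

We call $\zeta\in(0,1)$ *admissible* if $\mathbb P\{\mu^*>1-\zeta\}\le g/4$. Under Assumption 1, such a $\zeta$ exists whenever $\mathbb P\{\mu^*=1\}=0$.

**Remark 1.** Sellke and Slivkins assume an independent prior with *pairwise non-dominance*: $\mathbb P\{\mu_j<\mathbb E\mu_i\}>0$ for all $i\ne j$. This implies Assumption 1, because the event that $\mu_i\ge\mathbb E\mu_i>\mu_j$ for all $j\ne i$ then has positive probability.

### 5.1 Regret Analysis

Fix an instance $\mu$. For each $t$, define the good event

- $G_t$: for all arms $i$ and all $1\le m\le N_i(t)$, we have $|\hat\mu_{i,m}-\mu_i|\le \dfrac{b_t}{3\sqrt m}$.

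**Lemma 1.** $\mathbb P_\mu\{G_t^c\}\le2k(1+\log_2t)\,t^{-2/9}$.

**Lemma 2 (Only good arms in Phase II).**

(a) For all $t>\tilde T$, we have $\mathrm r_t\le3b_t/\sqrt n$.

(b) Suppose that $t\ge4$ and $G_t$ holds. Let $s\in[t/2,t]$ be a round of Phase II, with $i=I_s$ and $N=N_i(s)$. Then

$$L(s)\ge\mu^*,\qquad|\hat\mu_{i,N}-\mu^*|\le b_t/\sqrt N,\qquad\Delta_i\le2b_t/\sqrt N.$$

The next lemma says that UCB1 changes arms only when the top index is close to a record low.

**Lemma 3 (Switches occur at low levels).** Let $\tilde T<s<s'$, and let $A$ be a set of arms with $N_i(s)\ge\nu$ for all $i\in A$. Suppose that $I_{s'}\in A$. Suppose also that the last pull from $A$ before round $s'$ occurs in round $s$ or later, and is of an arm other than $I_{s'}$. Then

$$L(s')\le L(s)+(b_{s'}-b_s)/\sqrt\nu .$$

We also use two standard random walk estimates.

**Lemma 4.** Let $W_l$ be the sum of the first $l$ terms of a sequence of independent centered Bernoulli variables, each of variance $\rho^2>0$. For $l\ge1$ and $a\ge0$:

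(a) $W_l$ lies in any given interval of length $a$ with probability at most $C(1+a)/(\rho\sqrt l)$.

(b) $\mathbb P\{\max_{0\le l'\le l}W_{l'}\le a\}\le C(1+a)/(\rho\sqrt l)$, and the same holds for $-W$.

These four lemmas are proved in Appendix A.

## 6 Regret Analysis of a Single Round

For an instance with $0<\mu^*<1$, let $\sigma^2\triangleq\mu^*(1-\mu^*)$. We write $X\lesssim X'$ for $X\le C(k\sigma^{-1}\log t)^CX'$. Our main technical result is that a switch is unlikely to occur at a prescribed round and level.

**Lemma 5 (Switches are unpredictable).** If $0<\mu^*<1$, then for all $t\ge2\tilde T$ and all $x\in\mathbb R$,

$$\mathbb P_\mu\{I_t\ne I_{t-1},\ L(t)=x\}\lesssim t^{-1/150}.$$

The difficulty is that several arms may compete, so their sample counts depend on the rewards. We examine a short window before round $t$. The rarely sampled arms use a number of rounds that is nearly determined by their own rows. The other arms are driven by one common random walk, and a switch at level $x$ forces that walk into a short interval.

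*Proof.* Write $b=b_t$ and set

$$w=\lfloor t^{1/4}\rfloor,\quad h_0=t^{1/10},\quad v=\lfloor t^{1/25}\rfloor,\quad q=\lfloor t^{1/75}\rfloor,\quad R=kq .$$

We may assume that $t\ge C(k/\sigma)^{C}$ for a large $C$, since the claim is trivial otherwise. In particular, $b\ge30$, $\ 16b^2/\sigma^4\le q$, $\ R<v<h_0<w/2$, and

$$0\le b_{s'}-b_s\le(s'-s)/t\qquad\text{for } t/2\le s\le s'\le t. \tag{2}$$

We may also assume that $0\le x\le1+b$, since $L(t)$ always lies in this range.

By Lemma 1, it suffices to bound the probability of

$$E\triangleq G_t\cap\{I_t\ne I_{t-1},\ L(t)=x\}.$$

The *window* consists of rounds $t-w,\dots,t-1$, all of which are in Phase II. On $E$, Lemma 3 with $A=[k]$ and $\nu=1$ gives

$$L(s)\ge x-(t-s)/t\qquad\text{for all $s$ in the window.} \tag{3}$$

Condition on the history before the window, and let $\nu_i=N_i(t-w)$. All bounds below are uniform in this history. Call arm $i$

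- *poor* if $\mu_i<\mu^*/2$;
- *heavy* if it is not poor and $\nu_i\ge t^{3/4}$;
- *light* otherwise.

Arms that are not poor have reward variance at least $\sigma^2/2$. Light arms have at most $2t^{3/4}$ samples throughout the window. On $E$, Lemma 2(b) shows that a poor arm is pulled in the window only while its count is at most $16b^2/\sigma^4$. Hence it is pulled at most $q$ times there.

We now discard several exceptional events and bound the probability of what remains of $E$.

**Step 1: Counting the light pulls.** For a light arm $i$, define

$$Y_i(m)\triangleq S_{i,m}+b\sqrt m-xm,\qquad\tau_i\triangleq\inf\{m\ge\nu_i:Y_i(m)\le5\}.$$

Note that $\tau_i$ is a stopping time of row $i$. For $t-w\le s\le t$ and $N=N_i(s)$, inequality (2) gives

$$Y_i(N)-1\le N\,(U_i(s)-x)\le Y_i(N). \tag{4}$$

On $E$ we have $U_i(t)\le x$, so $\tau_i\le N_i(t)$. The event $G_t$ then gives

$$5\ge Y_i(\tau_i)\ge(\mu_i-x)\tau_i+\tfrac23b\sqrt{\tau_i}.$$

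Since $b\ge30$, it follows that $x-\mu_i\ge b/(2\sqrt{\tau_i})$. By concavity of the square root, for all $l\ge0$,

$$Y_i(\tau_i+l)\le5+\big(S_{i,\tau_i+l}-S_{i,\tau_i}-l\mu_i\big). \tag{5}$$

If arm $i$ is pulled in the window at count $N$, then (3) and (4) give $Y_i(N)\ge-2t^{3/4}w/t\ge-2$. Thus $N_i(t)>\tau_i+q$ forces the centered walk in (5) to stay at or above $-7$ for $q$ steps. By the strong Markov property and Lemma 4(b), this happens for some light arm with probability $\lesssim q^{-1/2}\lesssim t^{-1/150}$. After discarding this event,

$$\tau_i\le N_i(t)\le\tau_i+q\qquad\text{for every light arm } i. \tag{6}$$

Define

$$h\triangleq w-\sum_{i\text{ light}}(\tau_i-\nu_i),$$

which depends only on the light rows. Let $h'$ be the number of heavy pulls in the window. By (6) and the bound for poor arms,

$$h-R\le h'\le h. \tag{7}$$

**Step 2: There are many heavy pulls.** By (7), $h\ge0$. If $h\le h_0$, then some light arm $i$ has $\tau_i-\nu_i\ge w/(2k)$. Given the other rows, the condition $0\le h\le h_0$ leaves at most $h_0+1$ possible values $l\ge w/(2k)$ for $\tau_i-\nu_i$.

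The increments of $Y_i$ are at least $-(1+b)$. Hence $\tau_i=\nu_i+l$ implies $Y_i(\nu_i+l)\in[4-b,5]$, which has probability $\lesssim w^{-1/2}$ by Lemma 4(a). Therefore

$$\mathbb P\{0\le h\le h_0\}\lesssim h_0/\sqrt w\lesssim t^{-1/40}.$$

We discard this event, so that $h>h_0$.

**Step 3: The heavy indices follow one random walk.** Generate the heavy rewards in the window from independent uniform variables $\xi_1,\xi_2,\dots$ on $[0,1]$, independent of the light and poor rows. If the $l$-th heavy pull is of arm $i$, its reward is $\mathbf 1\{\xi_l\le\mu_i\}$. This does not change the law of the trajectory. Define

$$Z_l\triangleq\mathbf 1\{\xi_l\le\mu^*\},\qquad W_l\triangleq\sum_{l'=1}^l(Z_{l'}-\mu^*).$$

The walk $W$ is independent of $h$.

On $E$, every heavy arm pulled in the window has $\Delta_i\le2bt^{-3/8}$, by Lemma 2(b). We discard the event that some $\xi_l$ with $l\le w$ lies in $[\mu^*-2bt^{-3/8},\mu^*]$, which has probability at most $2bt^{-1/8}$. The $l$-th heavy reward then equals $Z_l$.

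Let $s_1<\dots<s_{h'}$ be the rounds of the heavy pulls. We claim that if the heavy arm $i$ is pulled in a round $s$ of the window, and $s<s'\le t$, then

$$\Big|\nu_i\big(U_i(s')-U_i(s)\big)-\sum_{l:\ s\le s_l<s',\ I_{s_l}=i}(Z_l-\mu^*)\Big|\le1. \tag{8}$$

To see this, let $N=N_i(s)$ and $N'=N_i(s')$. The empirical mean changes by $\frac1{N'}\sum_l(Z_l-\hat\mu_{i,N})$, summed over the same $l$. There are three error terms.

- Replacing $\nu_i/N'$ by $1$ costs at most $w^2/\nu_i\le t^{-1/4}$.
- Replacing $\hat\mu_{i,N}$ by $\mu^*$ costs at most $wb/\sqrt{\nu_i}\le bt^{-1/8}$, by Lemma 2(b).
- The change in the bonus contributes at most $\sqrt{\nu_i}\,w/t+bw/(2\sqrt{\nu_i})\le t^{-1/4}+bt^{-1/8}$.

Their sum is at most $1$, which proves (8).

**Step 4: The last heavy pull occurs near level $x$.** Let $s^*=s_{h'}$ and $i=I_{s^*}$. Applying (8) with $s=s^*$ and $s'=t$, and using $U_i(t)\le x$, we get

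$$L(s^*)-x\le2/\nu_i\le2t^{-3/4}.$$

By (4), every light arm $j$ then has $Y_j(N_j(s^*))\le5$, so $N_j(s^*)\ge\tau_j$. By (6), each light arm receives at most $q$ further pulls in the window, and so does each poor arm. Hence $t-s^*\le R+1$. Combining (3) with the preceding display gives

$$\big|\nu_i\,(L(s^*)-x)\big|\le R+1. \tag{9}$$

**Step 5: The final heavy pulls go to a single arm.** Let $D_l\triangleq W_l-\min_{0\le l'\le l}W_{l'}$. We first show that

$$1\le l<h'\ \text{ and }\ I_{s_l}\ne I_{s_{l+1}}\quad\Longrightarrow\quad D_l\le2k. \tag{10}$$

Fix $0\le l'<l$. Take any arm $j$ pulled in one of the rounds $s_{l'+1},\dots,s_l$, and let $s$ be the first such round. Lemma 3, applied to the set of heavy arms, gives

$$U_j(s_{l+1})\le L(s_{l+1})\le L(s)+\frac wt\,t^{-3/8}\le U_j(s)+\frac1t .$$

By (8), the pulls of arm $j$ contribute at most $2$ to $W_l-W_{l'}$. Summing over arms proves (10).

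Given $h$, time reversal shows that $D_h$ has the law of $\max_{0\le l\le h}W_l$. Since $h>h_0$, Lemma 4(b) shows that $D_h\le2k+v$ has probability $\lesssim v/\sqrt{h_0}\le t^{-1/100}$. We discard this event.

Since $D_{l+1}\le D_l+1$, we now have $D_l>2k$ for all $h-v\le l\le h$. By (7) and (10), the heavy pulls numbered $h-v,\dots,h'$ are all of the same arm $i$.

**Step 6: The walk is confined to a short interval.** Apply (8) with $s=s_{h-v}$ and $s'=s^*$ to obtain

$$\big|\nu_i\big(L(s^*)-L(s_{h-v})\big)-(W_{h'-1}-W_{h-v-1})\big|\le1.$$

By (7), $|W_h-W_{h'-1}|\le R+1$. Together with (9), this gives

$$\big|W_h-W_{h-v-1}-\Theta\big|\le2R+3,\qquad\text{where }\ \Theta\triangleq\nu_{I_{s_{h-v}}}\big(x-L(s_{h-v})\big). \tag{11}$$

Set $\Theta=0$ if the window has no heavy pull numbered $h-v$. Condition on the light and poor rows, which determine $h$, and on $\xi_1,\dots,\xi_{h-v-1}$. This determines $\Theta$, while $W_h-W_{h-v-1}$ remains a sum of $v+1$ independent steps. By Lemma 4(a), the event (11) has probability $\lesssim R/\sqrt v\lesssim t^{-1/150}$.

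Adding the probabilities of the discarded events completes the proof. ∎

An arm with few samples has few possible index values. Lemma 5 therefore shows that such an arm is unlikely to be pulled in a given round.

**Theorem 6.** *If $0<\mu^*<1$, then for all $t\ge4\tilde T$, Algorithm 1 satisfies*

$$\mathrm r_t\le C(k/\sigma)^C\,t^{-c}.$$

*Proof.* Let $m=\lfloor t^{1/600}\rfloor$, and suppose that $N_{I_t}(t)\le m$. Let $t'$ be the first round of the run of consecutive pulls of $I_t$ that contains round $t$. Then $t'\ge t-m\ge t/2\ge2\tilde T$ and $I_{t'}\ne I_{t'-1}$. Moreover,

$$L(t')=a/N+b_{t'}/\sqrt N$$

for some integers $1\le N\le m$ and $0\le a\le N$. There are at most $(m+1)^3$ triples $(t',N,a)$. By Lemma 5,

$$\mathbb P_\mu\{N_{I_t}(t)\le m\}\lesssim t^{1/200-1/150}=t^{-1/600}.$$

If instead $N_{I_t}(t)>m$ and $G_t$ holds, Lemma 2(b) gives $\Delta_{I_t}\le2b_tt^{-1/1200}$. With Lemma 1, we obtain $\mathrm r_t\lesssim t^{-1/1200}$. Decreasing the exponent absorbs the logarithms. ∎

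The exponent $c$ is small, but it affects only the constant in the next theorem.

**Theorem 7.** *On every instance with $\mu^*<1$, Algorithm 1 satisfies*

$$\sup_{t>\tilde T}\mathrm r_t\le C\sqrt{\frac1n\log\frac{\tilde T}{1-\mu^*}} .$$

*Proof.* Let $B=\tilde T/(1-\mu^*)$, so that $B\ge kn\ge2$. If $\mu^*\le1/n$, then $\mathrm r_t\le1/n$ for all $t$ and we are done.

Otherwise $\sigma^{-2}\le B$. For a large enough constant $C_1$, Theorem 6 gives $\mathrm r_t\le1/B\le1/n$ for all $t\ge B^{C_1}$. For $\tilde T<t<B^{C_1}$, Lemma 2(a) gives $\mathrm r_t\le3\sqrt{\alpha C_1\log B/n}$. ∎

## 7 Incentive Analysis of UCB1

We can now prove the main result.

**Theorem 8.** *Let the prior satisfy Assumption 1.*

*(a) If $\zeta$ is admissible and $n\ge Cg^{-2}\log(\tilde T/\zeta)$, then*

$$\mathbb E\big[(\mu_i-\mu_j)\mathbf 1\{I_t=i\}\big]\ge g/2\qquad\text{for all } t>\tilde T\text{ and } i\ne j.$$

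*For a round-robin warm start, this holds whenever $n\ge Cg^{-2}\log\frac1{g\zeta}$.*

*(b) If Assumption 2 holds, there is a finite $n_0$, depending only on $\mathcal P$ and $\alpha$, such that Algorithm 1 with a round-robin warm start is BIC for every $n\ge n_0$.*

Part (b) must cover instances whose best arm has no noise. There, the unpredictability comes from the suboptimal arms, as the following lemma shows (proof in Appendix B).

**Lemma 9.** Suppose that $\mu^*=1$ and $\min_i\mu_i>0$. With a round-robin warm start, $\mathrm r_t\le C_\mu(\log t)^{-1/4}$ for all $t>kn$, where $C_\mu$ depends only on $\mu$ and $\alpha$.

*Proof of Theorem 8.* For $i\ne j$, we have the pointwise inequality

$$(\mu_i-\mu_j)\mathbf 1\{I_t=i\}\ge\gamma_i-\Delta_{I_t}.$$

Indeed, if $I_t\ne i$, then $\Delta_{I_t}\ge\gamma_i$. If $I_t=i$, the left side is at least $\gamma_i$ when $\gamma_i>0$, and at least $-\Delta_i$ otherwise. Taking expectations,

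$$\mathbb E\big[(\mu_i-\mu_j)\mathbf 1\{I_t=i\}\big]\ge g-\mathbb E_{\mu\sim\mathcal P}[\mathrm r_t(\mu)]. \tag{12}$$

(a) By Theorem 7, $\mathrm r_t(\mu)\le g/4$ whenever $\mu^*\le1-\zeta$. The remaining instances have prior probability at most $g/4$. So (12) gives the first claim.

At most one $\gamma_i$ is positive on any instance, so $k\le1/g$. When $\tilde T=kn$, it therefore suffices that

$$n\ge Cg^{-2}\Big(\log n+\log\frac1{g\zeta}\Big).$$

Since $n\ge2a\log a$ implies $n\ge a\log n$, this follows from $n\ge C'g^{-2}\log\frac1{g\zeta}$ for a larger constant $C'$.

(b) By Theorem 7, Lemma 9 and Assumption 2, we have $\sup_{t>kn}\mathrm r_t(\mu)\to0$ as $n\to\infty$, for $\mathcal P$-almost every $\mu$. By dominated convergence, the expectation of this supremum is below $g$ for all large $n$. Now apply (12). ∎

**Remark 2.** The warm start may itself be collected by any BIC procedure that obtains $n$ samples of each arm by a fixed round. Give UCB1 the first $n$ rewards of each arm and start its clock at $kn+1$. Its recommendations then have the same joint law with $\mu$ as under a round-robin warm start, so the combined algorithm is BIC from the first round.

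**Remark 3.** For independent priors, Sellke and Slivkins show that $O(\varepsilon^{-2}\log\frac1\delta)$ samples per arm suffice for Thompson Sampling. Here $\varepsilon=\min_{i\ne j}\mathbb E[(\mu_i-\mu_j)_+]$, and $\delta$ is the smallest probability that an arm is best. For two arms $\varepsilon=g$, so our bound differs from theirs only inside the logarithm, although the UCB1 index does not use the prior. For many arms their bound can be much smaller.

## 8 Lower Bounds on the Warm Start

In this section the warm start is round-robin. We first show that Theorem 8 is sharp.

**Theorem 10.**

*(a) For every sufficiently small $g>0$, there is a prior with parameter $g$, supported on $[0,\frac12]^2$, for which Algorithm 1 is not BIC for any $n\le cg^{-2}\log\frac1g$.*

*(b) There is a two-armed prior that violates Assumption 2 and for which Algorithm 1 is not BIC for any $n$.*

*Both priors are independent and satisfy pairwise non-dominance.*

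Next, consider *horizon-tuned UCB*, which runs for $T$ rounds and uses $b_T$ in place of $b_t$. With $\alpha=16$, this is the index used by Krishna et al.

**Theorem 11.** *Let $d\triangleq\max_{i,j}\mathbb E[\mu_j-\mu_i]$. If $T\ge2kn$ and $n<\alpha d^2\log T/512$, then horizon-tuned UCB is not BIC. Under Assumption 1, it is BIC whenever $n\ge9\alpha g^{-2}\log T$.*

The sufficient condition is of the same kind as that of Kalvit et al., and we include it to identify the threshold. Both theorems are proved in Appendix C.

## 9 Conclusion

A constant warm start makes ordinary UCB1 incentive-compatible forever. Early agents are protected because only good arms are pulled, and later agents because the exploration rounds cannot be predicted. Tuning the bonus to the horizon destroys this guarantee.

We have not optimized the constants, and the correct exponent in Theorem 6 remains open. Our lower bound is for the worst prior with a given $g$, so particular priors with many arms may need far fewer samples. It would also be useful to extend Lemma 5 to other indices, such as KL-UCB.

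## Appendix A: Proofs of the Supporting Lemmas

**Proof of Lemma 1.** Fix an arm $i$ and a block $2^l\le m<2^{l+1}$ with $2^l\le t$. A violation of $G_t$ in this block implies

$$\max_{m\le2^{l+1}}|S_{i,m}-m\mu_i|>b_t2^{l/2}/3.$$

By Hoeffding's maximal inequality, this has probability at most $2e^{-b_t^2/9}\le2t^{-2/9}$. A union bound over arms and blocks finishes the proof. ∎

**Proof of Lemma 2.** (a) By Hoeffding's inequality, with probability at least $1-2kt^{-3}$ we have $|\hat\mu_{i,m}-\mu_i|\le b_t/\sqrt m$ for all $i$ and all $m\le t$. On this event,

$$\mu^*\le L(t)\le\mu_{I_t}+2b_t/\sqrt n.$$

Since $t>kn$, the failure probability is at most $1/t\le b_t/\sqrt n$.

(b) Since $s\ge\sqrt t$, we have $b_s\ge b_t/\sqrt2>b_t/3$. On $G_t$, the index of an optimal arm is therefore at least $\mu^*$, and so is $L(s)=U_i(s)$. Hence

$$\mu^*-\frac{b_t}{\sqrt N}\le\hat\mu_{i,N}\le\mu_i+\frac{b_t}{3\sqrt N},$$

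which gives the other two claims. ∎

**Proof of Lemma 3.** Let $M(u)$ be the second-largest index in $A$ in round $u\ge s$, counted with multiplicity. Set aside one arm of largest index in $A$, choosing $I_u$ if $I_u\in A$. Every other arm of $A$ has index at most $M(u)$ and is not pulled in round $u$. Therefore

$$M(u+1)\le M(u)+(b_{u+1}-b_u)/\sqrt\nu.$$

Now let $u$ be the round of the last pull from $A$ before $s'$, and let $j=I_{s'}$. Since $j\ne I_u$, we have $U_j(u)\le M(u)$. Arm $j$ is not pulled in rounds $u,\dots,s'-1$, so

$$L(s')=U_j(s')\le M(u)+\frac{b_{s'}-b_u}{\sqrt\nu}\le M(s)+\frac{b_{s'}-b_s}{\sqrt\nu}.$$

Finally, $M(s)\le L(s)$. ∎

**Proof of Lemma 4.** Part (a) follows from the Berry–Esseen theorem, because the third absolute moment of a step is at most $\rho^2$.

For (b), let $K=\rho\sqrt l$. We may assume that $K\ge1$. Let $\tau$ be the exit time of $W$ from $[-K,a]$. By optional stopping, $W_\tau$ has mean zero, and it lies in $[-K-1,a+1]$. Hence

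$$\mathbb P\{W_\tau<-K\}\le\frac{a+1}K,\qquad\rho^2\,\mathbb E\tau=\mathbb EW_\tau^2\le(a+1)(K+1).$$

Markov's inequality gives $\mathbb P\{\tau>l\}\le2(a+1)/K$. The event in (b) implies that $W_\tau<-K$ or $\tau>l$. The same argument applies to $-W$. ∎

## Appendix B: Regret Analysis for $\mu^*=1$

**Proof of Lemma 9.** Fix a suboptimal arm $j$, and let $\Delta=\Delta_j\in(0,1)$. It suffices to show that $\mathbb P_\mu\{I_t=j\}\le C_\mu(\log t)^{-1/4}$ when $t$ exceeds a threshold depending only on $\mu$ and $\alpha$. In particular, we may use (2). Write $b=b_t$ and $M=4b^2/\Delta^2$.

Suppose that $G_t$ holds and $I_t=j$. Lemma 2(b) gives $n\le N_j(t)\le M$. Hence $\tilde T<t/2$, and the current run of arm $j$ began in a round $t'\ge t-M$.

Some arm is pulled at least $\sqrt t/k$ times in the $\lceil\sqrt t\rceil$ rounds before $t'$. At the last of these pulls, in round $s$, it has at least $\sqrt t/k$ samples, counting those from Phase I. Thus $L(s)\le1+b\sqrt k\,t^{-1/4}$. Lemmas 2(b) and 3 give

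$$1\le L(t')\le1+b\sqrt k\,t^{-1/4}+2t^{-1/2}.$$

Let $m=N_j(t')\le M$, and let $F=m-S_{j,m}$ be the number of zeros among these samples. Then $L(t')=1-F/m+b_{t'}/\sqrt m$ and $0\le b-b_{t'}\le M/t$. It follows that $|F/\sqrt m-b|\le t^{-1/5}$. So $(m,F)$ belongs to the deterministic set

$$\mathcal A=\big\{(m,F)\in\mathbb Z^2:\ 1\le m\le M,\ \ 0\le F\le m,\ \ |F^2/m-b^2|\le t^{-1/6}\big\}.$$

Distinct fractions with denominators at most $M$ differ by at least $M^{-2}>2t^{-1/6}$. Hence, if $\mathcal A$ is nonempty, $F/\sqrt m$ takes a single value $\beta\ge b/2$ on it. Since $F\le m$, we also have $\sqrt m\ge\beta$.

For two distinct pairs in $\mathcal A$, the ratio $\sqrt{m/m'}=F/F'$ is rational. Thus $m$ and $m'$ are distinct integers with the same squarefree part, and so $|\sqrt m-\sqrt{m'}|\ge1$.

For $(m,F)\in\mathcal A$, Lemma 4(a) and Hoeffding's inequality give

$$\mathbb P_\mu\{m-S_{j,m}=F\}\le\min\Big\{\frac{C_\mu}\beta,\ e^{-2(\beta-\Delta\sqrt m)^2}\Big\}\le\sqrt{\frac{C_\mu}\beta}\;e^{-(\beta-\Delta\sqrt m)^2}.$$

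The numbers $\Delta\sqrt m$ are spaced at least $\Delta$ apart. The sum over $\mathcal A$ is therefore at most $C_\mu\beta^{-1/2}\le C_\mu(\log t)^{-1/4}$, after enlarging $C_\mu$. Lemma 1 bounds the contribution of $G_t^c$. ∎

## Appendix C: Proofs of the Lower Bounds

**Proof of Theorem 10(a).** For small $\eta>0$, let $\mu_2=\frac12-\eta$ deterministically. Let $\mu_1=0$ with probability $\eta/100$, and $\mu_1=\frac12$ otherwise. Pairwise non-dominance holds. The parameter of this prior is $g=\frac\eta{100}(\frac12-\eta)$, which takes all sufficiently small positive values.

Let $t=\lfloor\eta^{-2}\log\frac1\eta\rfloor$, so that $b_t/\sqrt t\ge2\eta$. It suffices to show that BIC fails whenever $n\le t/40$.

On the instance $(\frac12,\frac12-\eta)$, we claim that $G_t$ implies $N_2(t)\ge t/20$. Otherwise, the last pull of arm 1 before round $t$ occurs in a round $s$ with $N_1(s)\ge0.9t$. This round is in Phase II, and $b_s\ge\frac56b_t$. On $G_t$,

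$$U_2(s)\ge\mu_2+\frac{b_t}2\sqrt{\frac{20}t}\ge\mu_2+2.2\frac{b_t}{\sqrt t},\qquad U_1(s)\le\mu_1+\frac{4b_t}{3\sqrt{0.9t}}\le\mu_1+1.5\frac{b_t}{\sqrt t}.$$

Hence $U_2(s)-U_1(s)\ge1.4\eta-\eta>0$, which contradicts the pull of arm 1.

By Lemma 1, with probability at least $\frac12$, arm 2 receives at least $t/40$ pulls in Phase II before round $t$. So some round $s$ of Phase II has $\mathbb P_\mu\{I_s=2\}\ge1/80$ on this instance. In that round,

$$\mathbb E\big[(\mu_2-\mu_1)\mathbf 1\{I_s=2\}\big]\le\frac\eta{200}-\Big(1-\frac\eta{100}\Big)\frac\eta{80}<0. \qquad∎$$

**Proof of Theorem 10(b).** Let $\mu_1,\mu_2\in\{0,1\}$ be independent, with $\mathbb P\{\mu_1=1\}=0.9$ and $\mathbb P\{\mu_2=1\}=0.1$. Pairwise non-dominance holds.

On the instance $(1,0)$, the trajectory is deterministic. It pulls arm 2 in some round $t$ of Phase II, since otherwise $U_2\to\infty$ while $U_1\to1$. In that round,

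$$\mathbb E\big[(\mu_2-\mu_1)\mathbf 1\{I_t=2\}\big]\le0.01-0.81<0. \qquad∎$$

**Proof of Theorem 11.** The proof of Lemma 2(a), with $T$ in place of $t$, gives $\mathrm r_t\le3b_T/\sqrt n$ for all $\tilde T<t\le T$. The sufficient condition then follows from (12).

For the lower bound, let $\epsilon=\sqrt{2n}/b_T$, so that $\epsilon<d/16$. Consider the pull counts after round $2kn$. Their average is $2n$. Let $N_{\min}$ and $N_{\max}$ be the smallest and largest of them.

The last pull of a most-pulled arm occurs in Phase II. Comparing indices in that round gives

$$1+\frac{b_T}{\sqrt{N_{\max}-1}}\ge\frac{b_T}{\sqrt{N_{\min}}}.$$

Since $N_{\min}\le2n$, we obtain

$$N_{\max}-1\le(1-\epsilon)^{-2}N_{\min}\le N_{\min}+8\epsilon n.$$

If $8\epsilon n<1$, the counts are integers that differ by at most one and have average $2n$, so they all equal $2n$. Otherwise, $N_{\max}-N_{\min}\le16\epsilon n$. In both cases, every arm is pulled between $n-16\epsilon n$ and $n+16\epsilon n$ times in rounds $kn+1,\dots,2kn$.

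Choose $i,j$ with $\mathbb E[\mu_j-\mu_i]=d$. Then

$$\sum_{t=kn+1}^{2kn}\mathbb E\big[(\mu_i-\mu_j)\mathbf 1\{I_t=i\}\big]\le-dn+16\epsilon n<0,$$

so (1) fails in one of these rounds. ∎
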